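\documentclass[conference]{IEEEtran}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Lm}{L_{\min}}
\newcommand{\LM}{L_{\max}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}

\title{Limits of Stochastic Service Curve Analysis:\\ A Single Node with Correlated Packet Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node of constant capacity $C$ serves a flow whose packet lengths form a stationary sequence with tail $\bar F$. The arrival times are independent of the lengths and otherwise arbitrary. How small can the bounding function of the stochastic service curve $C\cdot t$ be? Jiang (2013) proposed $\bar F$ itself. We show that this fails, and that $\min\{1,\sum_{g\ge0}\bar F(x+g\Lm)\}$ is valid, where $\Lm$ is the infimum of the packet lengths. This function is optimal at every $x$ for unbounded lengths, and below an explicit probability level for bounded lengths. For unbounded lengths we also find the optimal bounding function of the leftover service curve under independent cross traffic. In particular, there is an ergodic length sequence with exponential marginal that, with suitable deterministic arrival times, admits no bounding function below one at rate $C$. At a reduced rate $R<C$, the best decay exponent for exponential lengths of mean $1/\mu$ is exactly $\mu C/(2R)$.
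\end{abstract}

\section{Introduction}\label{sec-1}

Network calculus describes a server by a lower bound on its output, called a service curve \cite{Chang00}\cite{NetCal}. In stochastic network calculus the output may fall short of this bound, and a bounding function controls the tail of the shortfall \cite{SNetCal}. Even a link of constant capacity has a shortfall, because a packet counts as served only once it is complete. The largest packet length bounds this effect, but it ignores the length distribution and is of no use when the lengths are unbounded.

Jiang \cite{Jiang13} asked what such a link guarantees when the length distribution is known, and how independence of the cross traffic can be used. His answer is that the complementary cumulative distribution function (CCDF) of the packet length is a bounding function, and that it can be convolved with the bounding function of independent cross traffic. No independence between successive lengths is assumed. This generality matters, since segmentation and acknowledgments produce strongly patterned length sequences. An earlier bound \cite{LBC12} uses the integrated tail of the length distribution and rests on renewal theory.

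We determine what can be guaranteed when the lengths are stationary and independent of the arrival times. Neither formula is valid in this class. (i) For a single flow, we obtain a bounding function given by a series whose first term is the CCDF. It is essentially the integrated tail divided by the \emph{minimum} packet length, where renewal theory has the mean. We construct a flow showing that it is optimal everywhere for unbounded lengths, and in the tail for bounded lengths. (ii) For a service curve of reduced rate, we give upper and lower bounds in terms of the Lorenz curve of the length distribution. For exponential lengths they agree within an asymptotic factor $\sqrt e$, and show that keeping the decay rate of the CCDF costs exactly half of the capacity. (iii) With independent cross traffic, we obtain a bounding function for the leftover service curve and prove it optimal for unbounded lengths. Depending on the length distribution, it can be identically one, or exponentially smaller than the function in \cite{Jiang13}.

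Sec.~\ref{sec-2} sets up the model and Sec.~\ref{sec-3} recalls the background. Sec.~\ref{sec-4} gives a small counterexample and explains the obstacles to a sharp result. The single flow is treated in Sec.~\ref{sec-5} and cross traffic in Sec.~\ref{sec-6}. Examples, related work and conclusions follow in Secs.~\ref{sec-7}--\ref{sec-9}. The main construction is in the appendix.

\section{The System Model and Notation}\label{sec-2}

Time is continuous. The node is work-conserving, has capacity $C$ and an unlimited buffer, and starts empty. It serves a \emph{traversing flow} in first in first out order and never interrupts a packet of this flow. It may also serve a \emph{crossing flow}, packetized or fluid. The scheduling between the flows is otherwise arbitrary.

Packet $i$ of the traversing flow has length $l_i>0$, arrival time $a_i$ and departure time $d_i$, where $0<a_1\le a_2\le\cdots$ and $a_i\to\infty$. Put $S_i=l_1+\dots+l_i$ and $S_0=0$. Let $A(t)$ and $A^*(t)$ be the total length of the packets with $a_i\le t$ and $d_i\le t$, respectively. The crossing flow brings $A^c(t)$ bits in $[0,t]$, with $A^c(0)=0$, and $A^c(s,t)=A^c(t)-A^c(s)$.

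Fix a distribution $F$ on $(0,\infty)$, with CCDF $\bar F$, and let $l$ have this distribution. The traversing flow is \emph{admissible} if $(l_i)$ is stationary with marginal $F$ and is independent of $(a_i)$. The lengths are \emph{Markov-modulated} if they are conditionally independent given a stationary finite Markov chain with positive transition probabilities, the law of $l_i$ depending only on the $i$th state. Such sequences are ergodic.

Let $\Lm\ge0$ and $\LM\le\infty$ be the endpoints of the support of $F$. Define
\begin{equation}
Q(u)=\inf\{y:F(y)\ge u\},\quad \Lambda(p)=\int_0^pQ(u)\,du ,
\end{equation}
and $\Lambda^{-1}(z)=\sup\{p\in[0,1]:\Lambda(p)\le z\}$. The function $\Lambda$ is the unnormalized Lorenz curve. Every event $\mathcal A$ satisfies $E[l;\mathcal A]\ge\Lambda(P\{\mathcal A\})$.

Our results are expressed through the function
\begin{equation}\label{gamma}
\Gamma_\kappa(y)=\min\Big\{1,\ \sum_{g=0}^\infty\bar F\Big(\frac{y+g\Lm}{\kappa}\Big)\Big\},
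\end{equation}
where $0<\kappa\le1$, and the number
\begin{equation}
\theta=\begin{cases}1-E[l]/\LM,&\LM<\infty,\\ 1,&\LM=\infty.\end{cases}
\end{equation}
The function $\Gamma_\kappa$ is non-increasing and right-continuous, and equals one for $y\le0$.

\section{Stochastic Network Calculus Background}\label{sec-3}

\subsection{Models}

The min-plus convolution of $A$ with $R\cdot t$ is
\begin{align}
Y_R(t)&=\inf_{0\le s\le t}\{A(s)+R(t-s)\}\nonumber\\
&=\min_{j\ge1}\{S_{j-1}+R(t-a_j)^+\}.\label{Y}
\end{align}
It is the output of a fluid server of rate $R$ fed by the traversing flow alone. We use (\ref{Y}) for all real $t$, and write
$$\Delta_R(t)=Y_R(t)-A^*(t).$$
The next two definitions are those of \cite{SNetCal}\cite{Jiang13}, specialized to linear curves.

\begin{definition}\label{def-ssc}
The node provides the stochastic service curve $R\cdot t$ with bounding function $\bar G$ if $P\{\Delta_R(t)>x\}\le\bar G(x)$ for all $t,x\ge0$.
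\end{definition}

\begin{definition}\label{def-sac}
The crossing flow has the virtual backlog centric (v.b.c.) arrival curve $r\cdot t$ with bounding function $\bar F^c$ if
$$B^c(t)=\sup_{0\le s\le t}\{A^c(s,t)-r(t-s)\}$$
satisfies $P\{B^c(t)>x\}\le\bar F^c(x)$ for all $t,x\ge0$.
\end{definition}

We set $B^c(t)=0$ for $t<0$. We take $\bar F^c$ to be the CCDF of a finite random variable $B\ge0$, chosen independent of the traversing flow.

\subsection{Related Results}

For identically distributed lengths, \cite[Theorem 1]{Jiang13} asserts that a single flow receives $C\cdot t$ with bounding function $\bar F$. With independent cross traffic, \cite[Theorem 4]{Jiang13} asserts the curve $(C-r)\cdot t$ with bounding function
\begin{equation}\label{jiang}
P\{B+l>x\}=E[\bar F(x-B)].
\end{equation}
For a single flow in a renewal setting with a stationary start and load $\rho$, \cite{LBC12} gives the bounding function
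\begin{equation}\label{lbc}
\frac{\rho}{E[l]}\int_x^\infty\bar F(y)\,dy .
\end{equation}

We will also need the Steinitz lemma, in the form proved in \cite{GS80}.

\begin{proposition}\label{steinitz}
Finitely many vectors in $\mathbb R^2$ with norm at most one and sum zero can be ordered so that every partial sum has norm at most two.
\end{proposition}

\section{The Difficulties}\label{sec-4}

\subsection{A Counterexample}\label{sec-4a}

For a single flow,
\begin{equation}\label{floor}
A^*(t)=\max\{S_i:S_i\le Y_C(t)\},
\end{equation}
so $\Delta_C(t)$ is the transmitted part of the packet in service. The argument in \cite{Jiang13} bounds it by the length of that packet, and then assigns this length the distribution $F$. But the index of the packet in service depends on the lengths.

Let the lengths repeat the following cycle, started at a uniformly random position: seven packets of 40 bytes, one of 1500 bytes, and four of 576 bytes. Let $C$ be one byte per time unit, and let the first twelve packets arrive at time 1. For eight of the twelve starting positions, at most 280 bytes precede the long packet. Hence
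$$P\{\Delta_C(1491)>1200\}\ge 8/12,$$
whereas $\bar F(1200)=1/12$. This refutes Theorem 1 of \cite{Jiang13} and, with an empty crossing flow, Theorem 4. It also shows that (\ref{lbc}), which is below $0.074$ here for $\rho\le1$, does not extend to admissible flows.

\subsection{Difficulty in Finding a Sharp Bound}

Definition \ref{def-ssc} requires a bound at every instant, so time averages do not suffice. Stopping arguments do not apply either, since the past lengths may determine the next one. For the upper bound we instead shift the length sequence against fixed arrival times, and count the shifts that put a given packet in service.

For the lower bound, the example suggests placing many short packets in front of each long one. A general $F$ has too few packets of length near $\Lm$ for this to reach (\ref{gamma}). The source cannot time the long packets directly, because its arrival times do not depend on the lengths.

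Our construction lets the queue locate them. A long cycle of lengths contains one run of short packets followed by one run of long packets. The arrival times are chosen so that, for almost all starting positions, the last busy period begins where these runs meet. Each starting position thus selects its own arrival time in (\ref{Y}), and this time is tuned to bring the server to a prescribed point of the cycle. A bounded number of short packets then suffices for an arbitrarily long cycle.

\section{Bounding Functions: The Single Flow Case}\label{sec-5}

We first treat the full rate $C$, and then a reduced rate. The lemmas carry parameters $R$ and $\kappa$ so that they can be used again in Sec.~\ref{sec-6}.

\subsection{The Full Rate}\label{sec-5a}

For $R>0$, $0<\kappa\le1$ and $y\ge0$, define the event
$$\Ev_y(s)=\bigcup_{i\ge1}\{S_{i-1}<Y_R(s)<S_{i-1}+\kappa l_i-y\}.$$

\begin{lemma}\label{lm-count}
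Every admissible flow satisfies $P\{\Ev_y(s)\}\le\Gamma_\kappa(y)$ for all $s$ and all $y\ge0$.
\end{lemma}

\begin{proof}
Condition on the arrival times. The numbers $c_j=R(s-a_j)^+$ are then fixed, and $c_n=0$ for some $n$. Extend the lengths to a two-sided stationary sequence, with $S_j-S_{j-1}=l_j$ for all $j\in\mathbb Z$. Put
$$Z_h=\min_{1\le j\le n}\{S_{h+j-1}+c_j\},\qquad h\in\mathbb Z .$$
Then $Z_0=Y_R(s)$. Raising $h$ by one raises every term by at least $\Lm$, so $Z_{h+1}\ge Z_h+\Lm$.

Let $I(h,i)$ be the indicator of $S_{i-1}<Z_h<S_{i-1}+\kappa l_i-y$. By stationarity, $E[I(h,i)]$ depends only on $i-h$. Therefore
\begin{equation}\label{mt}
P\{\Ev_y(s)\}\le\sum_{i\in\mathbb Z}E[I(0,i)]=E\Big[\sum_{h\in\mathbb Z}I(h,1)\Big].
\end{equation}
The last sum counts the points $Z_h$ in an open interval of length $(\kappa l_1-y)^+$. It is at most the number of integers $g\ge0$ with $g\Lm<\kappa l_1-y$. The expectation of this number is the series in (\ref{gamma}).
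\end{proof}

For the converse, call $\bc=(c_1,\dots,c_n)$ a \emph{schedule} if $c_1\ge\dots\ge c_n>0$, and define
\begin{align*}
Y[\bc]&=\min_{1\le j\le n}\{S_{j-1}+c_j\},\\
\Ev_y[\bc]&=\bigcup_{i\ge n}\{S_{i-1}<Y[\bc]<S_{i-1}+\kappa l_i-y\}.
\end{align*}
Let $\cM$ be the set of stationary laws on $[0,\infty)^{\mathbb N}$ with marginal $F$, with the topology of weak convergence. It is closed and tight, hence compact and metrizable. The next lemma is the main construction and is proved in the appendix.

\begin{lemma}\label{lm-steer}
Let $\mathcal Y\subset[0,\infty)$ be finite and $\epsilon>0$. Every nonempty open subset of $\cM$ contains a Markov-modulated law $\pi$ for which some schedule $\bc$ satisfies
\begin{equation}\label{steer}
\pi(\Ev_y[\bc])>\min\{\Gamma_\kappa(y),\theta\}-\epsilon\quad\text{for all }y\in\mathcal Y .
\end{equation}
\end{lemma}

A category argument now gives one law that works for all $y$ and $\epsilon$.

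\begin{lemma}\label{lm-baire}
There are an ergodic $\pi\in\cM$ and schedules $\bc^1,\bc^2,\dots$ such that, for every $y\ge0$,
$$\liminf_{m\to\infty}\pi(\Ev_y[\bc^m])\ge\min\{\Gamma_\kappa(y),\theta\}.$$
\end{lemma}

\begin{proof}
Enumerate the non-negative rationals. Let $\mathcal O_m$ be the set of $\pi\in\cM$ for which some schedule satisfies (\ref{steer}) with $\epsilon=1/m$ and $\mathcal Y$ the first $m$ rationals. Each $\Ev_y[\bc]$ is an open set of sequences, so $\mathcal O_m$ is open by the portmanteau theorem. It is dense by Lemma \ref{lm-steer}.

The ergodic laws are dense by the same lemma. They also form a $G_\delta$ set. Indeed, let $T$ be the shift, and take a countable family of bounded continuous functions that is dense in every $L^2(\pi)$. Then $\pi$ is ergodic exactly when
$$\inf_N\operatorname{Var}_\pi\Big(\frac1N\sum_{h<N}f\circ T^h\Big)=0$$
for every $f$ in the family, and each variance is continuous in $\pi$.

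By Baire's theorem, some ergodic $\pi$ lies in every $\mathcal O_m$. This gives the claim for rational $y$. It extends to all $y$ because $\Ev_y[\bc]$ decreases in $y$ and $\Gamma_\kappa$ is right-continuous.
\end{proof}

From Lemma \ref{lm-baire} we build the \emph{extremal flow} for $(R,\kappa)$. Its lengths have law $\pi$, and it sends packets in successive stages. Write $\bc^m=(c_1,\dots,c_n)$. Stage $m$ consists of the next $K_m\ge n$ packets, the $j$th of which arrives at time
$$s_m-c_{\min\{j,n\}}/R .$$
Choose the constant $K_m$ so large that these packets total more than $c_1+m$ with probability at least $1-1/m$. Choose the constant $s_m$ so large that the stage begins at least one time unit after the previous one ends, and finds the fluid server of rate $R$ empty with probability at least $1-1/m$.

Let $\mathcal H_m$ be the intersection of these two events. When discussing a stage, we count packets and bits from its beginning. By stationarity, its lengths again have law $\pi$. On $\mathcal H_m$, the packets of other stages do not lower the minimum in (\ref{Y}), so
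\begin{equation}\label{stage}
Y_R(s_m+x/R)=Y[\bc^m]+x,\qquad 0\le x\le m .
\end{equation}

\begin{theorem}\label{th-single}
Suppose that there is no cross traffic.\\
(i) The node provides to every admissible flow the stochastic service curve $C\cdot t$ with bounding function $\Gamma_1$.\\
(ii) There is an admissible flow, with ergodic lengths and deterministic arrival times, such that for all $x\ge0$,
$$\sup_tP\{\Delta_C(t)>x\}\ge\min\{\Gamma_1(x),\theta\}.$$
Thus $\Gamma_1(x)$ is optimal at every $x$ if $\LM=\infty$, and whenever $\Gamma_1(x)\le1-E[l]/\LM$ otherwise.
\end{theorem}

\begin{proof}
Take $R=C$ and $\kappa=1$. By (\ref{floor}), $\Delta_C(t)>x$ holds exactly when $S_{i-1}+x<Y_C(t)<S_i$ for some $i$. In that case packet $i$ was already in service at $s=t-x/C$, so $Y_C(s)=Y_C(t)-x$ and $\Ev_x(s)$ occurs. Lemma \ref{lm-count} gives (i).

For (ii), use the extremal flow and $t=s_m+x/C$ with $m\ge x$. By (\ref{stage}), $\Delta_C(t)>x$ on $\mathcal H_m\cap\Ev_x[\bc^m]$. Let $m\to\infty$ and apply Lemma \ref{lm-baire}.
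\end{proof}

\begin{corollary}\label{cor-none}
If $\Lm=0$ and $\LM=\infty$, the flow in Theorem~\ref{th-single}(ii) has $\sup_tP\{\Delta_C(t)>x\}=1$ for all $x$. The same is true of its shortfall from any curve $C\cdot(t-T)^+$.
\end{corollary}

\begin{proof}
Here $\Gamma_1\equiv1$ and $\theta=1$. A latency $T$ lowers the shortfall by at most $CT$.
\end{proof}

{\bf Remark:} The stages can be spaced so that the long-run packet rate is zero. Using a single stage and Lemma \ref{lm-steer}, the lower bound at any given $x$ is also approached by Markov-modulated lengths.

{\bf Remark:} The function $\Gamma_1$ also describes a delay. For $R=C$ and $\kappa=1$, $\Ev_y(s)$ is the event that an extra packet of top priority, arriving at $s$, is blocked for longer than $y/C$. For unbounded lengths, the worst-case probability of this is exactly $\Gamma_1(y)$.

\subsection{A Reduced Rate}

In view of Corollary \ref{cor-none}, it is natural to give up some rate. For $R=\kappa C$, let
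$$\bar G_\kappa(x)=\sup P\{\Delta_R(t)>x\},$$
where the supremum is over all $t$ and all admissible flows, without cross traffic.

\begin{theorem}\label{th-rate}
For $0<\kappa<1$ and $x>0$,
\begin{equation}\label{rate-up}
\bar G_\kappa(x)\le\bar F(x/\kappa)+\sum_{g=0}^\infty\Lambda^{-1}\big(E[(\kappa l-x\kappa^{-g})^+]\big),
\end{equation}
and, for every $c>x/\kappa$,
\begin{equation}\label{rate-low}
\bar G_\kappa(x)\ge\Lambda^{-1}\big((\kappa c-x)\bar F(c)\big)-\bar F(c).
\end{equation}
The lower bound holds even if the supremum is restricted to Markov-modulated lengths and deterministic arrival times.
\end{theorem}

\begin{proof}
For (\ref{rate-up}), condition on the arrival times and extend the lengths as in Lemma \ref{lm-count}. Put $c_j=C(t-a_j)^+$. Let $I(h,i)$ indicate that both
\begin{align*}
\min_{j\ge1}\{S_{h+j-1}+\kappa c_j\}&>S_{i-1}+x,\\
\min_{j\ge1}\{S_{h+j-1}+c_j\}&<S_i .
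\end{align*}
The number $n_i=\sum_hI(h,i)$ is finite, since $S_h\to\pm\infty$ as $h\to\pm\infty$, almost surely. By (\ref{floor}) and the exchange used in (\ref{mt}),
$$P\{\Delta_R(t)>x\}\le E[n_1].$$

Suppose $n_i\ge1$, and let $h_1\le h_2$ be the smallest and largest $h$ with $I(h,i)=1$. Take the smallest $j$ with $S_{h_2+j-1}+c_j<S_i$, and put $v=h_1+j-1$ and $w=h_2+j-1$. Then $w<i$, $w-v\ge n_i-1$, and
$$S_{i-1}+x<S_v+\kappa c_j<S_v+\kappa(S_i-S_w).$$
Rearranging gives
\begin{equation}\label{claim}
(S_p-S_v)+(1-\kappa)(S_{i-1}-S_p)<\kappa l_i-x
\end{equation}
for $p=w$. The left side increases with $p$, so (\ref{claim}) holds for $v\le p\le w$. In particular, $l_i>x/\kappa$. We say that packet $i$ \emph{claims} packets $v+1,\dots,w$.

List the claimants of a packet $p$ as $i_0<i_1<\cdots$; all of them exceed $p$. Call the claim of $i_g$ a claim of \emph{rank} $g$, and put
$$x_g=x+(1-\kappa)(l_{i_0}+\dots+l_{i_{g-1}}),\qquad x_0=x.$$
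For $i=i_g$, (\ref{claim}) yields $0<S_p-S_v<\kappa l_{i_g}-x_g$. Hence $x_{g+1}>x_g/\kappa$, and so $x_g\ge x\kappa^{-g}$. Now fix $i$ and $g$, and apply this to the last packet on which $i$ has a claim of rank $g$. It follows that all packets on which $i$ has such a claim total at most $(\kappa l_i-x\kappa^{-g})^+$ bits.

Let $\mathcal A_g$ be the event that packet 1 is subject to a claim of rank $g$. The rule for claims commutes with the shift, so we may exchange claimant and claimed packet as in (\ref{mt}). Counting first packets and then bits, we get
\begin{align*}
E[(n_1-1)^+]&\le\sum_{g\ge0}P\{\mathcal A_g\},\\
\Lambda(P\{\mathcal A_g\})\le E[l_1;\mathcal A_g]&\le E[(\kappa l-x\kappa^{-g})^+].
\end{align*}
Together with $P\{n_1\ge1\}\le\bar F(x/\kappa)$, these prove (\ref{rate-up}).

For (\ref{rate-low}), put $q=\bar F(c)$. We may assume that the right side is positive. Let $m\ge1$ be the largest integer with $mq<\Lambda^{-1}((\kappa c-x)q)$. It suffices to prove $\bar G_\kappa(x)\ge mq$.

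The states of the chain are the $m$ intervals
$$(0,q),\ \dots,\ ((m-2)q,(m-1)q),\ (1-q,1),$$
and the remaining interval $((m-1)q,1-q)$. With probability $1-\gamma$, the chain moves cyclically among the first $m$ states, or stays put if it is in the remaining one. With probability $\gamma$ it resets, choosing a state with probability equal to its length. A packet has length $Q(U)$, with $U$ uniform in the current state. The stationary marginal is $F$.

Let the first $m$ packets arrive at time $t-c/C>0$, and the others after $t$. With probability at least $mq(1-\gamma)^m$, they come from the $m$ cyclic states, one from each. Then one of them is longer than $c$, and the others total at most
$$\sum_{j=1}^{m-1}Q(jq)\le\Lambda(mq)/q<\kappa c-x .$$
The long packet has not left by time $t$, so $A^*(t)<\kappa c-x$, while $Y_R(t)=\kappa c$. Let $\gamma\to0$.
\end{proof}

\section{Bounding Functions: The Case with Cross Traffic}\label{sec-6}

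In this section $0\le r<C$, $R=C-r$ and $\kappa=R/C$.

\begin{theorem}\label{th-cross}
(i) Let the traversing flow be admissible. Let the crossing flow be independent of it and have the v.b.c. arrival curve $r\cdot t$ with bounding function $\bar F^c$. Then the node provides the stochastic service curve $R\cdot t$ with bounding function
\begin{equation}\label{cross}
\bar G(x)=E[\Gamma_\kappa(x-B)].
\end{equation}
(ii) Let the traversing flow be the extremal flow for $(R,\kappa)$. Give non-preemptive priority to the crossing flow
\begin{equation}\label{greedy}
A^c(t)=rt+B\,\mathbf 1\{t\ge t_0\},\qquad t_0>0,
\end{equation}
which meets the conditions of (i). Then, for all $x\ge0$,
$$\sup_{t,t_0}P\{\Delta_R(t)>x\}\ge E[\min\{\Gamma_\kappa(x-B),\theta\}].$$
Thus (\ref{cross}) is optimal at every $x$ if $\LM=\infty$. In general, no bounding function valid under the conditions of (i) is smaller than $\theta\,\bar G(x)$ at any $x$.
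\end{theorem}

Definition \ref{def-sac} controls $B^c$ at fixed times. It does not control $B^c$ at a departure time, which depends on the crossing flow. The following lemma evaluates $B^c$ at a time determined by the traversing flow alone.

\begin{lemma}\label{lm-path}
Fix $t,x\ge0$ and put $s=t-x/R$. If $Y_R(s)>0$, define $i$ by $S_{i-1}<Y_R(s)\le S_i$, and put
$$W=S_{i-1}+\kappa l_i-Y_R(s),\qquad \tau=t-l_i/C .$$
Otherwise put $W=-\infty$ and $\tau=t$. On every sample path, $\Delta_R(t)>x$ implies $B^c(\tau)+W\ge x$.
\end{lemma}

\begin{proof}
We have $Y_R(s)\ge Y_R(t)-x>A^*(t)\ge0$. So $i$ is defined, $d_i>t$, and the transmission of packet $i$ starts after $\tau$. For $j\le i$, (\ref{Y}) gives $R(s-a_j)\ge Y_R(s)-S_{j-1}$. Since $R(\tau-s)=x-\kappa l_i$, this reads
\begin{equation}\label{path}
R(\tau-a_j)\ge S_{i-1}-S_{j-1}+x-W .
\end{equation}
If $W\ge x$ there is nothing to prove. Otherwise, $j=i$ gives $a_i<\tau$, so the node is busy throughout $[a_i,\tau]$.

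Let $v\le a_i$ be the start of this busy period, and let $j\le i$ be the first index with $a_j\ge v$. During $[v,\tau]$ the node sends only bits of packets $j,\dots,i-1$ and cross traffic that arrived in $[v,\tau]$. Hence
$$C(\tau-v)\le S_{i-1}-S_{j-1}+r(\tau-v)+B^c(\tau).$$
It follows that $R(\tau-a_j)\le S_{i-1}-S_{j-1}+B^c(\tau)$. Comparison with (\ref{path}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-cross}]
(i) Apply Lemma \ref{lm-path} at a level $x'>x$. For $y\ge0$, the event $\{W>y\}$ is $\Ev_y(s)$. Lemma \ref{lm-count} therefore gives $P\{W>y\}\le\Gamma_\kappa(y)$, which is trivially true for $y<0$ as well. Conditioning on the traversing flow fixes $W$ and $\tau$ and leaves the law of $A^c$ unchanged. Thus
\begin{align*}
P\{\Delta_R(t)>x'\}&\le P\{B^c(\tau)+W>x\}\\
&\le P\{B+W>x\}\le E[\Gamma_\kappa(x-B)].
\end{align*}
Let $x'\downarrow x$.

(ii) The flow (\ref{greedy}) has $B^c(t)\le B$ for all $t$, as required. Consider a stage $m\ge x$, with schedule $\bc=(c_1,\dots,c_n)$. Choose $t_0=s_m-c_n/R$ and $t=s_m+x/R$, and put $y=(x-B)^+$.

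Suppose that $\mathcal H_m\cap\Ev_y[\bc]$ occurs. Let $i\ge n$ be the index in the definition of $\Ev_y[\bc]$, and let $j\le n$ attain the minimum $Y[\bc]$. Packet $i$ starts transmission at a time $b\ge t_0\ge a_j$ at which no cross traffic is waiting. During $[a_j,b]$ the node has therefore sent packets $j,\dots,i-1$ and at least $r(b-a_j)+B$ bits of cross traffic. This gives
$$R(b-a_j)\ge S_{i-1}-S_{j-1}+B .$$
Using $S_{j-1}+R(s_m-a_j)=Y[\bc]$ and $d_i=b+l_i/C$, we obtain
\begin{align*}
R(d_i-t)&\ge S_{i-1}+\kappa l_i-Y[\bc]+B-x\\
&>y+B-x\ge0 .
\end{align*}
So $A^*(t)\le S_{i-1}<Y[\bc]$, and (\ref{stage}) yields $\Delta_R(t)>x$. Condition on $B$ and let $m\to\infty$. Lemma \ref{lm-baire} and Fatou's lemma give the stated lower bound. Finally, $\min\{\Gamma_\kappa,\theta\}\ge\theta\,\Gamma_\kappa$.
\end{proof}

{\bf Remark:} If $B>0$ almost surely, packetized cross traffic gives the same lower bound. Put $\delta'=\min\{\delta,B/2\}$. Replace the fluid in (\ref{greedy}) by periodic packets of length $\delta'$ at rate $r$, and the burst by a packet of length $B-\delta'$. Then $B^c(t)\le B$ still holds, and the proof applies with $B-2\delta$ in place of $B$. Let $\delta\downarrow0$ and use the right-continuity of $\Gamma_\kappa$.

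\section{Examples}\label{sec-7}

\subsection{Single Flow}

\subsubsection{Three packet sizes}
For the distribution of Sec.~\ref{sec-4a}, $\Gamma_1(x)=\lceil(1500-x)/40\rceil/12$ on $[1200,1500)$, and $\theta>0.77$. Theorem \ref{th-single} is exact on this range. In particular, the counterexample attains the worst case $\Gamma_1(1200)=8/12$.

\subsubsection{Exponential lengths}
Let $\bar F(x)=e^{-\mu x}$, the distribution used in the examples of \cite{Jiang13}. For independent lengths, $\bar F$ is a valid bounding function by lack of memory. For stationary lengths, Corollary \ref{cor-none} leaves no nontrivial bound at rate $C$.

At rate $\kappa C<C$, we have $\Lambda(p)\ge p^2/(2\mu)$, with asymptotic equality as $p\to0$, and $E[(\kappa l-x)^+]=(\kappa/\mu)e^{-\mu x/\kappa}$. Theorem \ref{th-rate} with $c=x/\kappa+1/\mu$ gives, as $x\to\infty$,
\begin{equation}
\sqrt{2\kappa/e}-o(1)\le e^{\mu x/(2\kappa)}\,\bar G_\kappa(x)\le\sqrt{2\kappa}+o(1).
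\end{equation}
The optimal decay exponent is therefore $\mu C/(2R)$ for $R<C$. It tends to $\mu/2$ as $R\uparrow C$ and drops to zero at $R=C$. A bounding function of order $e^{-\mu x}$ holds for all admissible flows if and only if $R\le C/2$.

\subsubsection{Heavy-tailed lengths}
Let $\bar F(x)=(1+x)^{-\alpha}$ with $\alpha>1$. Corollary \ref{cor-none} applies again. Since $\Lambda(p)\sim p^2/(2\alpha)$, Theorem \ref{th-rate} with $c=2x/\kappa$ gives
$$\bar G_\kappa(x)=\Theta\big(x^{-(\alpha-1)/2}\big)$$
for each fixed $\kappa<1$. This is half the exponent of (\ref{lbc}), however much rate is given up.

\subsection{With Cross Traffic}

For exponential lengths, (\ref{cross}) is identically one, whatever $r$ and $\bar F^c$ are. Now add a header, so that $l$ is $\Lm>0$ plus an exponential variable of mean $1/\mu$. For $y\ge\kappa\Lm$,
$$\Gamma_\kappa(y)=\min\Big\{1,\ \frac{e^{\mu\Lm}}{1-e^{-\mu\Lm/\kappa}}\,e^{-\mu y/\kappa}\Big\}.$$
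If $\bar F^c(x)=e^{-\nu x}$, the optimal bounding function (\ref{cross}) has decay exponent $\min\{\nu,\mu C/(C-r)\}$. Formula (\ref{jiang}) has exponent $\min\{\nu,\mu\}$. For $r>0$ and $\nu>\mu$ it can thus be improved by an exponential factor, and (\ref{cross}) is the limit of such improvement.

\section{Discussion and Related Work}\label{sec-8}

The questions and the model come from \cite{Jiang13}, as does the use of a busy period to separate the two flows. The delay bounds in Theorems 2, 5 and 6 of \cite{Jiang13} are derived there without the service curves, and we do not examine them.

The closest earlier results are the packetizer bounds of \cite{BLC11} and \cite{LBC12}. That the packet in service is biased towards large lengths is the classical inspection paradox, and (\ref{lbc}) accounts for it. For a queue that is stationary in time, (\ref{lbc}) also follows from the Palm inversion formula \cite{BB03}, without independence. Our results concern the guarantee at every instant and for arbitrary arrival times, which is the form asserted in \cite{Jiang13}. For $\Lm>0$, the series in $\Gamma_1(x)$ lies within $\bar F(x)$ of $\Lm^{-1}\int_x^\infty\bar F(y)\,dy$. This guarantee therefore costs about a factor $E[l]/\Lm$ over (\ref{lbc}) at full load. The extremal flow sends large batches, and we do not claim optimality when the traversing flow must also obey an arrival curve.

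Some restriction on how arrival times depend on lengths is necessary. Otherwise, even with independent lengths, a source can hold back its first packet longer than $x+\epsilon$ until time $t-(x+\epsilon)/C$. If $x+\epsilon<\LM$ and $t$ is large, then $\Delta_C(t)>x$ with probability close to one.

The factor $\kappa$ in (\ref{cross}) arises because a packet, once started, is sent at the line rate. Mohammadpour, Stai and Le Boudec \cite{MSL19} used this fact to obtain tight deterministic delay bounds, and Lemma \ref{lm-path} uses the same idea. Extremal dependence with given marginals is studied in \cite{TSW97}, for waiting times in the increasing convex order. The recent method of \cite{Fan26} refines delay bounds towards the exact tail of a specified stationary queue, whereas we fix only the length distribution.

Among our tools, the exchange (\ref{mt}) is the mass-transport principle on $\mathbb Z$ \cite{LP16}. The category argument in Lemma \ref{lm-baire} follows Parthasarathy \cite{Par61}.

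\section{Conclusion}\label{sec-9}

We studied a constant capacity node whose packet lengths are stationary and independent of the arrival times. For unbounded lengths, we found the optimal bounding function both for a single flow and under independent cross traffic. For bounded lengths, the single flow formula is exact whenever its value is at most $1-E[l]/\LM$. The shortest packets control these bounds, and for exponential lengths no nontrivial guarantee exists at the full rate. The exact values in the remaining bounded cases, and the exact constant at a reduced rate, are not determined here.

\begin{thebibliography}{10}

\bibitem{BB03}
F.~Baccelli and P.~Br\'emaud.
\newblock {\em Elements of Queueing Theory}.
\newblock Springer, 2nd edition, 2003.

\bibitem{BLC11}
A.~Burchard, J.~Liebeherr, and F.~Ciucu.
\newblock On superlinear scaling of network delays.
\newblock {\em IEEE/ACM Trans. Netw.}, 19(4):1043--1056, 2011.

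\bibitem{Chang00}
C.-S. Chang.
\newblock {\em Performance Guarantees in Communication Networks}.
\newblock Springer, 2000.

\bibitem{Fan26}
W.~Fan, J.~Li, Y.~Wu, et al.
\newblock Monotone refinement of stochastic packet-delay tail bounds via exact queue dynamics.
\newblock arXiv:2611.40841, 2026.

\bibitem{GS80}
V.~S. Grinberg and S.~V. Sevast'yanov.
\newblock Value of the {S}teinitz constant.
\newblock {\em Funct. Anal. Appl.}, 14(2):125--126, 1980.

\bibitem{Jiang13}
Y.~Jiang.
\newblock Stochastic service curve and delay bound analysis: A single node case.
\newblock arXiv:1303.3026, 2013.

\bibitem{SNetCal}
Y.~Jiang and Y.~Liu.
\newblock {\em Stochastic Network Calculus}.
\newblock Springer, 2008.

\bibitem{NetCal}
J.-Y. {Le Boudec} and P.~Thiran.
\newblock {\em Network Calculus: A Theory of Deterministic Queuing Systems for the Internet}.
\newblock Springer, 2001.

\bibitem{LBC12}
J.~Liebeherr, A.~Burchard, and F.~Ciucu.
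\newblock Delay bounds in communication networks with heavy-tailed and self-similar traffic.
\newblock {\em IEEE Trans. Inf. Theory}, 58(2):1010--1024, 2012. Preprint: arXiv:0911.3856.

\bibitem{LP16}
R.~Lyons and Y.~Peres.
\newblock {\em Probability on Trees and Networks}.
\newblock Cambridge University Press, 2016.

\bibitem{MSL19}
E.~Mohammadpour, E.~Stai, and J.-Y. {Le Boudec}.
\newblock Improved delay bound for a service curve element with known transmission rate.
\newblock arXiv:1905.04956, 2019.

\bibitem{Par61}
K.~R. Parthasarathy.
\newblock On the category of ergodic measures.
\newblock {\em Illinois J. Math.}, 5:648--656, 1961.

\bibitem{TSW97}
H.~Toyoizumi, J.~G. Shanthikumar, and R.~W. Wolff.
\newblock Two extremal autocorrelated arrival processes.
\newblock {\em Probab. Eng. Inform. Sci.}, 11, 1997.

\end{thebibliography}

\section*{Appendix: Proof of Lemma \ref{lm-steer}}

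If $\theta=0$, the length is constant and the lemma is trivial. Assume $\theta>0$, and fix a law $\pi_0$ in the given open set. We choose, in this order, a large integer $k>2/\theta$, a small $\eta>0$, and a large multiple $N$ of $k$. A \emph{constant} is a quantity independent of $N$, and $o(1)$ refers to $N\to\infty$. Put
$$\lambda_-=Q(\eta)>0,\qquad \lambda_+=Q(1-\eta).$$

\emph{Step 1: Cells.}
Divide $(0,1)$ into $N$ equal open intervals, called cells. A packet \emph{drawn from} cell $p$ has length $Q(U)$, with $U$ uniform in $p$. Let $\lambda_p$ be its mean. The \emph{width} of a cell is the oscillation of $Q$ on it. A cell is \emph{narrow} if its width is at most $N^{-1/2}$, and \emph{regular} if it is narrow and contained in $[\eta,1-\eta]$.

Since $Q$ is monotone and bounded on $(0,1-\eta/2)$, only $O(\sqrt N)$ cells in that interval fail to be narrow. Hence at most $(2\eta+o(1))N$ cells are irregular. The widths of the regular cells add up to at most $\lambda_+$.

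\emph{Step 2: Blocks.}
We group the cells so that they imitate $\pi_0$. Let $(l_1,\dots,l_k)$ be distributed as under $\pi_0$, and take $U_j$ uniform on $[F(l_j-),F(l_j)]$. Then $U_j$ is uniform on $(0,1)$ and $Q(U_j)=l_j$ almost surely. Take independent copies of $(U_1,\dots,U_k)$. Rank the $N$ coordinates of the first $N/k$ copies, breaking ties arbitrarily, and replace each coordinate by the cell of its rank. This partitions the cells into ordered \emph{blocks} of size $k$.

Almost surely, the empirical law of the copies converges weakly to the law of $(U_1,\dots,U_k)$. By the Glivenko--Cantelli theorem, the largest distance between a coordinate and its cell also tends to zero. Fix such a realization. Since $Q$ has only countably many discontinuities, the $k$ packets drawn from a uniformly chosen block converge in law to $(l_1,\dots,l_k)$.

Discard every block containing an irregular cell. The remaining $n$ cells form the \emph{body}, and
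\begin{equation}\label{body}
n/N\ge1-2k\eta-o(1).
\end{equation}
Let $\bar\lambda$ be the average of $\lambda_p$ over the body, so that
$$\Lambda(n/N)\le\bar\lambda\le(N/n)\Lambda(1-\eta).$$
As $N\to\infty$ and then $\eta\to0$, we get
\begin{equation}\label{limits}
\lambda_-\to\Lm,\quad\bar\lambda\to E[l],\quad\bar\lambda/\lambda_+\to1-\theta .
\end{equation}
Here $E[l]>\Lm$ may be infinite. For $\LM=\infty$, the last limit uses $\Lambda(1-\eta)/Q(1-\eta)\to0$, which follows by dominated convergence. So for small $\eta$ there is a constant $\delta>0$ such that, for large $N$,
$$\lambda_-+\delta\le\bar\lambda\le\lambda_+-\delta,$$
and $n'=\lfloor n(1-1/k-\bar\lambda/\lambda_+)\rfloor$ is positive.

\emph{Step 3: Marks.}
We now mark the points to which the server will be brought. Represent each body cell $p$ by a segment of length $\lambda_p$, and join the segments of each block in order. For an integer $g\ge0$, give the pair $(p,g)$ the \emph{score}
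$$\kappa\lambda_p-g\lambda_- .$$
Select $n'$ pairs of highest score. For each $p$, the selected values of $g$ form an initial segment of $0,1,2,\dots$, possibly empty. All $n$ pairs $(p,0)$ have score at least $\kappa\lambda_-$, so every selected pair does too. As $\kappa\le1$, a selected pair satisfies $\lambda_p-g\lambda_-\ge\lambda_-$.

For each selected $(p,g)$, place a mark at distance $g\lambda_-$ from the left end of $p$. Also mark the left end of each block, if it is not yet marked. The marks cut the blocks into at most $n'+n/k$ gaps. Cutting at all cell boundaries as well would produce at least $n$ pieces, each of length in $[\lambda_-,\lambda_+]$.

Consider a gap of length $w$ that consists of $\nu$ such pieces. It can be divided into any number of equal parts from $\lceil w/\lambda_+\rceil$ to $\nu$, and the parts then have length in $[\lambda_-,\lambda_+]$. Over all gaps, the smallest choices add up to at most
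$$n'+n/k+n\bar\lambda/\lambda_+\le n,$$
and the largest to at least $n$. We can therefore add marks so that there are exactly $n$, with all gaps in $[\lambda_-,\lambda_+]$.

\emph{Step 4: The order of the blocks.}
Assign to each body block the vector
$$(\text{its length}-k\bar\lambda,\ \ \text{its number of marks}-k).$$
These vectors sum to zero. Their norms are bounded by a constant, since a block has length at most $k\lambda_+$ and at most $k\lambda_+/\lambda_-$ marks. Join the blocks in the order given by Proposition \ref{steinitz}, and let $0=z_1<\dots<z_n$ be the positions of the marks.

Up to constant errors, the first $j$ blocks have length $jk\bar\lambda$ and carry $jk$ marks. Hence there is a constant $D>0$ such that, for $1\le h<h+m\le n$,
\begin{align}
z_{h+m}-z_h&\le\min\{m\lambda_+,\ m\bar\lambda+D\},\label{z-up}\\
z_{h+m}-z_h&\ge\max\{m\lambda_-,\ m\bar\lambda-D\}.\label{z-low}
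\end{align}
The widths in the body have bounded sum. After enlarging $D$, packets drawn from any $m$ consecutive body cells therefore always total between $m\bar\lambda-D$ and $m\bar\lambda+D$.

\emph{Step 5: The length process.}
Let $q=\lceil2D/\delta\rceil$, a constant. For large $N$, choose $q$ narrow cells in $(1-\eta,1-\eta/2)$, called \emph{long}, and $q$ narrow cells in $(0,\eta)$, called \emph{short}. Their packets have length at least $\lambda_+$ and at most $\lambda_-$, respectively. Form a cycle of $n+2q$ cells: the long cells, then the body in the order of Step 4, then the short cells.

Define a Markov chain on all $N$ cells. With probability $N^{-2}$ it resets to a uniformly chosen cell. Otherwise it moves one step along the cycle, or stays put if it is off the cycle. The transition matrix is positive and doubly stochastic. Start from the uniform distribution, and draw the packets independently from the successive states. This gives a Markov-modulated law $\pi\in\cM$. With probability $1-o(1)$ there is no reset in the first $3N$ steps.

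To see that $\pi$ is close to $\pi_0$, let $f$ be a continuous function of the first $d\le k$ lengths, with values in $[0,1]$. Except with probability $d/k+2k\eta+o(1)$, the first $d$ states are consecutive cells of one body block. Step 2 and the stationarity of $\pi_0$ give
$$|E_\pi[f]-E_{\pi_0}[f]|\le d/k+2k\eta+o(1).$$
Such functions generate the topology of $\cM$. So $\pi$ lies in the given open set when $k$ is large, $\eta$ small and $N$ large.

\emph{Step 6: The schedule.}
Let $\omega$ be the sum of $\lambda_p$ over the cycle, with the long cells counted twice. Define
$$c_j=\omega+z_{n+1-j}+\eta,\qquad 1\le j\le n .$$
Fix $J\in\{1,\dots,n\}$. There is exactly one initial state for which, without resets, packet $J$ is drawn from the first long cell. It has probability $1/N$, and different $J$ give different states. Condition on this state and on no reset in the first $3N$ steps. We claim that
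\begin{equation}\label{argmin}
Y[\bc]=S_{J-1}+c_J .
\end{equation}

First consider $j=J+m\le n$ with $m\ge1$. The sum $S_{j-1}-S_{J-1}$ runs over long cells and then body cells. If $m\le q$, it is at least $m\lambda_+$. If $m>q$, it is at least
$$q\lambda_++(m-q)\bar\lambda-D\ge m\bar\lambda+D .$$
By (\ref{z-up}), it is at least $c_J-c_j$ in both cases.

Next consider $j=J-m\ge1$ with $m\ge1$. Read backwards, the sum $S_{J-1}-S_{j-1}$ runs over short cells and then body cells. If $m\le q$, it is at most $m\lambda_-$. If $m>q$, it is at most
$$q\lambda_-+(m-q)\bar\lambda+D\le m\bar\lambda-D .$$
By (\ref{z-low}), it is at most $c_j-c_J$ in both cases. This proves (\ref{argmin}).

\emph{Step 7: The probability of $\Ev_y[\bc]$.}
Keep the conditioning of Step 6, and suppose that $z_{n+1-J}$ is the mark of a selected pair $(p,g)$. Let $i$ be the index of the second packet after $J$ that is drawn from $p$. Then $n\le i\le3N$. The sum $S_{i-1}-S_{J-1}$ covers one full cycle, the long cells again, and the body up to but excluding $p$. Its mean is therefore
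$$\omega+z_{n+1-J}-g\lambda_-=c_J-g\lambda_--\eta .$$
Its variance is at most twice the sum of the squared widths on the cycle, hence at most $2(\lambda_+N^{-1/2}+2q/N)$. By (\ref{argmin}) and Chebyshev's inequality,
$$g\lambda_-<Y[\bc]-S_{i-1}<g\lambda_-+2\eta$$
with probability $1-o(1)$, uniformly in $J$. Also $l_i\ge\lambda_p-\eta$ for large $N$. So $\Ev_y[\bc]$ has conditional probability $1-o(1)$ whenever the score of $(p,g)$ exceeds $y+3\eta$.

It remains to count such pairs. For each $g$, the number of body cells $p$ for which $(p,g)$ has score above $y+3\eta$ is at least
$$N\bar F\Big(\frac{y+3\eta+g\lambda_-}{\kappa}\Big)-1-(N-n).$$
We selected the $n'$ highest scores, and each selected pair corresponds to its own $J$. With (\ref{body}), this gives, for any fixed integer $g_0$,
\begin{multline*}
\pi(\Ev_y[\bc])\ge\min\Big\{\frac{n'}N,\ \sum_{g=0}^{g_0-1}\bar F\Big(\frac{y+3\eta+g\lambda_-}{\kappa}\Big)\Big\}\\
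-2k\eta g_0-o(1).
\end{multline*}
Let $N\to\infty$ and then $\eta\to0$. By (\ref{limits}) and the right-continuity of $\bar F$, the right side tends to
$$\min\Big\{\theta-\frac1k,\ \sum_{g=0}^{g_0-1}\bar F\Big(\frac{y+g\Lm}{\kappa}\Big)\Big\}.$$
Since $\mathcal Y$ is finite, we can choose $g_0$ and $k$ at the outset so that this exceeds $\min\{\Gamma_\kappa(y),\theta\}-\epsilon/2$ for all $y\in\mathcal Y$. Taking $\eta$ small and $N$ large proves (\ref{steer}).\hfill$\square$

\end{document}
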